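# From Edge Slopes to Consensus: A Short Proof of the Sharp Threshold for Full Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the sharp consensus threshold of Couthures, Bainier, Varma, Lasaulce and Morărescu. In their model, agents on a connected undirected graph communicate through a common non-decreasing, $K$-Lipschitz signal function. Their theorem states that every equilibrium is synchronized when $K\lambda_{N-1}<1$, where $\lambda_{N-1}$ is the second-largest eigenvalue of the normalized adjacency matrix. We prove it, under the same assumptions, by summing one scalar inequality over the edges and reading the sum in an eigenbasis. The only tool is the spectral theorem. Sharpness follows from one piecewise affine signal, which has explicit non-synchronized equilibria whenever $K\lambda_{N-1}\ge1$. The edge inequality also shows that, for $K\lambda_{N-1}<1$, the synchronization manifold is globally exponentially stable and every trajectory converges to a synchronized equilibrium.

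## I. Introduction

Agents that average their neighbors' states over a connected undirected network reach *consensus* [1]. When they observe one another only through a nonlinear signal, disagreement may persist, even though the network is fixed and every interaction is cooperative [2], [3]. The outcome depends on how the steepness of the signal compares with the connectivity of the graph.

For smooth sigmoidal interactions, Fontan and Altafini [3] characterized the existence of mixed-sign equilibria through a second-largest eigenvalue. Continuing [4], Couthures *et al.* [5] treated every common non-decreasing, $K$-Lipschitz signal. Their main theorem [5, Theorem 3] rules out non-synchronized equilibria when $K\lambda_{N-1}<1$, and [5, Proposition 4] shows that this condition cannot be relaxed. The threshold has since been applied to community detection in [6], where it is restated without a new proof.

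The only earlier proof we know at this generality is the one in [5], and it has two stages. The first uses invariant hypercubes, LaSalle's principle and a classification of the fixed points of the signal to find a fixed point that separates the agents into two groups. The second recenters the equilibrium at that point, turns it into a mixed-sign eigenvector of a rescaled adjacency matrix, and applies the Perron–Frobenius and Ostrowski theorems. Sharpness for $K\lambda_{N-1}>1$ is argued separately, through the dimension of a stability boundary.

Both stages can be avoided by comparing each agent *with its neighbors*, so that no reference point has to be found. For the model of [5], this paper provides:

- *A Direct Proof of the Threshold:* When $K\lambda_{N-1}<1$, one sum over the edges forces every equilibrium to be synchronized (Theorem 1).
- *An Explicit Proof of Sharpness:* One construction covers the whole range $K\lambda_{N-1}\ge1$ (Proposition 1).
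- *Exponential Stability up to the Threshold:* When $K\lambda_{N-1}<1$, disagreement decays exponentially and every trajectory converges (Theorem 2 and Corollary 1). These additional results are not needed for the first two.

The ingredients are classical. The scalar inequality is the usual quadratic constraint for a slope-restricted function, also called cocoercivity (see, e.g., [7, Lemma 1]). Applying it to pairs of channels that share one nonlinearity is a known device in robust control [8]. Playing a Lipschitz bound against a spectral gap is familiar from reaction–diffusion equations [9]. The closest argument appears in [5] itself: its Lemma 5 uses monotonicity along the edges to handle the case $\lambda_{N-1}<0$. Our observation is that keeping the Lipschitz bound in that edge sum yields the entire theorem. None of these works is invoked in the proofs below.

Section II describes the model. Section III constructs disagreement at and above the threshold, and Section IV excludes it below the threshold. Section V treats exponential stability, and Section VI concludes.

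**Notation.** The all-ones vector is $\mathbf 1$. For a positive semidefinite matrix $M$, we write $\|x\|_M=(x^\top Mx)^{1/2}$. Scalar functions act on vectors componentwise.

## II. A Framework for Nonlinear Consensus

### A. Graph Structure and Spectral Coordinates

The $N\ge2$ agents are the vertices of a graph $\mathcal G=(\mathcal V,\mathcal E)$.

*Standing Assumption 1:* $\mathcal G$ is a fixed **simple, undirected** graph and is **connected**.

Let $A$ be the adjacency matrix, $D=\mathrm{diag}(d_1,\dots,d_N)$ the degree matrix, $L=D-A$ the Laplacian, and $P=D^{-1}A$ the normalized adjacency matrix. Since $DP$ is symmetric, $P$ is self-adjoint for the inner product $u^\top Dw$. By the spectral theorem, it has eigenvectors $v_1,\dots,v_N$ that are orthonormal for this inner product, with real eigenvalues $\lambda_1\le\dots\le\lambda_N$. We write $u=\sum_k\hat u_kv_k$ for the expansion of a vector in this basis.

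The Laplacian form can be computed edge by edge or, since $L=D(I-P)$, mode by mode:

$$
\sum_{\{i,j\}\in\mathcal E}(u_i-u_j)(w_i-w_j)=u^\top Lw=\sum_{k=1}^{N}(1-\lambda_k)\,\hat u_k\hat w_k. \tag{1}
$$

Taking $u=w=v_k$ shows that $\lambda_k\le1$. By connectedness, equality requires $v_k$ to be constant. As $P\mathbf 1=\mathbf 1$, we recover the standard facts

$$
\lambda_{N-1}<\lambda_N=1,\qquad v_N\in\mathrm{Span}(\mathbf 1).
$$

In particular, the term $k=N$ in (1) vanishes.

### B. Signal Function and Collective Dynamics

The state $x\in\mathcal X:=[-1,1]^N$ evolves according to

$$
\dot x=Ps(x)-x. \tag{2}
$$

*Standing Assumption 2:* All agents use the same **non-decreasing, $K$-Lipschitz** signal $s:[-1,1]\to[-1,1]$, where $K>0$.

Such a signal is called *admissible*. It need not be smooth, odd or strictly increasing, and a constant signal is admissible for every $K>0$.

The equilibria of (2) are the solutions of $x=Ps(x)$. Following [5], we call $\mathcal S:=\mathrm{Span}(\mathbf 1)\cap\mathcal X$ the *fully synchronized manifold*. An equilibrium is *fully synchronized* (an FSE) if it lies in $\mathcal S$, and *non-fully synchronized* (an NFSE) otherwise.

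## III. Explicit Non-Fully Synchronized Equilibria

Averaging multiplies $v_{N-1}$ by $\lambda_{N-1}$. A signal of slope $1/\lambda_{N-1}$ near the origin undoes this exactly.

**Proposition 1 (Sharpness).** *If $K\lambda_{N-1}\ge1$, there is an admissible signal, with smallest Lipschitz constant $K$, for which (2) has a continuum of NFSE in $\mathrm{Span}(v_{N-1})\cap\mathcal X$.*

*Proof:* Put $\lambda=\lambda_{N-1}\in(0,1)$ and $b=\frac\lambda2+\frac1{2K}\le\lambda$. Let $s$ be the odd, piecewise affine function whose graph over $[0,1]$ joins the points

$$
(0,0),\quad(\lambda/2,\,1/2),\quad(b,1),\quad(1,1).
$$

Its slopes are $1/\lambda\le K$, then $K$, then $0$, so it is admissible with smallest Lipschitz constant $K$. Every nonzero multiple $x$ of $v_{N-1}$ with entries in $[-\lambda/2,\lambda/2]$ is non-constant and satisfies $Ps(x)=Px/\lambda=x$. ∎

*Remark 1 (Relation to the Original Construction):* Proposition 1 contains both parts of [5, Proposition 4]. The eigenvector construction is the one used there for $K\lambda_{N-1}=1$. It extends to $K\lambda_{N-1}>1$ because the largest slope of $s$ need not occur at the origin. The argument in [5, Appendix B] works instead with a smooth sigmoid, about which Proposition 1 makes no claim.

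It remains to show that no admissible signal produces an NFSE when $K\lambda_{N-1}<1$.

## IV. A Short Proof of the Sharp Threshold

**Theorem 1 (Sharp Threshold [5, Theorem 3]).** *Under Standing Assumptions 1 and 2, the condition $K\lambda_{N-1}<1$ implies that every equilibrium of (2) is an FSE.*

*Proof:* Let $x\in\mathcal X$ and $y=s(x)$. Every chord of $s$ has slope in $[0,K]$, so

$$
(y_i-y_j)^2\le K(x_i-x_j)(y_i-y_j)\qquad\text{for all } i,j.
$$

Summing over the edges and using (1) gives

$$
\sum_{k<N}(1-\lambda_k)\,\hat y_k^2\le K\sum_{k<N}(1-\lambda_k)\,\hat x_k\hat y_k. \tag{3}
$$

At an equilibrium $x=Py$, so $\hat x_k=\lambda_k\hat y_k$ and (3) becomes

$$
\sum_{k<N}(1-\lambda_k)(1-K\lambda_k)\,\hat y_k^2\le0. \tag{4}
$$

Both $1-\lambda_k$ and $1-K\lambda_k$ are positive for $k<N$. Hence $\hat y_k=0$ for all $k<N$. Thus $y$ is constant, and so is $x=Py$. ∎

Together with Proposition 1, this proves the threshold and its sharpness. No case distinction on the sign or multiplicity of $\lambda_{N-1}$ is needed.

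*Remark 2 (The Critical Case):* Inequality (4) also describes the NFSE when $K\lambda_{N-1}=1$. Its coefficients are then nonnegative and vanish only for $\lambda_k=1/K$. Therefore $y=c\mathbf 1+u$ with $Pu=u/K$, and $x=c\mathbf 1+u/K$. This gives $s(x_i)=c+K(x_i-c)$ for all $i$. A $K$-Lipschitz function coincides with each of its chords of slope $K$, so $s$ is affine on $[\min_ix_i,\max_ix_i]$. A signal with no affine piece, such as $z\mapsto\tanh(Kz)$, thus has only FSE at the threshold itself.

## V. Exponential Stability up to the Threshold

Inequality (3) holds at every state, so it also controls trajectories. Solutions starting in $\mathcal X$ exist and remain there for all $t\ge0$. To see this, extend $s$ continuously by constants outside $[-1,1]$. The vector field is then globally Lipschitz, and

$$
x(t)=e^{-t}x(0)+\int_0^te^{-(t-\tau)}Ps(x(\tau))\,d\tau
$$

is a weighted average of points of $\mathcal X$.

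We measure disagreement by $\|x\|_L$. Let $\bar x=\sum_id_ix_i/\sum_id_i$, so that $\bar x\mathbf 1=\hat x_Nv_N$ is the $D$-orthogonal projection of $x$ onto $\mathcal S$. Since $P$ is row-stochastic, $\lambda_1\ge-1$, and (1) gives

$$
(1-\lambda_{N-1})\,\|x-\bar x\mathbf 1\|_D^2\le\|x\|_L^2\le2\,\|x-\bar x\mathbf 1\|_D^2. \tag{5}
$$

Thus $\|x\|_L$ is equivalent to the distance from $x$ to $\mathcal S$.

**Theorem 2 (Exponential Stability).** *Under Standing Assumptions 1 and 2, let $\lambda>0$ satisfy $\lambda\ge\lambda_{N-1}$. Every solution of (2) in $\mathcal X$ satisfies*

$$
\|x(t)\|_L\le\sqrt{2+1/\lambda}\;e^{-(1-K\lambda)t}\,\|x(0)\|_L,\qquad t\ge0. \tag{6}
$$

*In particular, $\mathcal S$ is globally exponentially stable if $K\lambda_{N-1}<1$.*

*Proof:* For $k<N$, define $q_k=\lambda/(2\lambda-\lambda_k)$. Since $-1\le\lambda_k\le\lambda$,

$$
\frac1{2+1/\lambda}\le q_k\le1,\qquad q_k\lambda_k=\lambda(2q_k-1).
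$$

Let $V=\sum_{k<N}(1-\lambda_k)q_k\hat x_k^2$ and $y=s(x)$. In spectral coordinates, (2) reads $\dot{\hat x}_k=\lambda_k\hat y_k-\hat x_k$. Hence

$$
\begin{aligned}
\tfrac12\dot V+V
&=\lambda\sum_{k<N}(1-\lambda_k)(2q_k-1)\,\hat x_k\hat y_k\\
&\le\lambda\sum_{k<N}(1-\lambda_k)\left(2q_k\hat x_k\hat y_k-\hat y_k^2/K\right)\\
&\le K\lambda\sum_{k<N}(1-\lambda_k)\,q_k^2\hat x_k^2\;\le\;K\lambda V.
\end{aligned}
$$

The three inequalities use, in order, (3), the bound $2ab-b^2/K\le Ka^2$, and $q_k\le1$. It follows that $V(t)\le e^{-2(1-K\lambda)t}V(0)$. The bounds on $q_k$ give $V\le\|x\|_L^2\le(2+1/\lambda)V$, which proves (6).

If $K\lambda_{N-1}<1$, we can choose $\lambda<1/K$, and the last assertion follows from (5). ∎

When $\lambda_{N-1}>0$, the rate $1-K\lambda_{N-1}$ is the best possible over admissible signals. Indeed, for $s(z)=\max(-1,\min(1,Kz))$ and $K\lambda_{N-1}<1$, the curve $x(t)=\varepsilon e^{-(1-K\lambda_{N-1})t}v_{N-1}$ solves (2) for small $\varepsilon$.

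**Corollary 1 (Convergence of All Trajectories).** *Under Standing Assumptions 1 and 2, if $K\lambda_{N-1}<1$, then every solution of (2) in $\mathcal X$ converges to an FSE.*

*Proof:* See the Appendix. ∎

*Remark 3 (Comparison with Earlier Stability Results):* Convergence is stated in [5, Corollary 3] for almost all initial conditions, and for all of them when $s$ is smooth and strictly increasing. Corollary 1 removes these restrictions. The exponential estimate of [5, Theorem 4] has no overshoot, but it requires $K\max_{k<N}|\lambda_k|<1$, which on a bipartite graph means $K<1$. Under the weaker condition $K\lambda_{N-1}<1$, [5, Remark 3] views transient growth as an obstacle to stability. Estimate (6) shows that such growth is bounded by a fixed factor, so stability does hold.

*Remark 4 (Origin of the Weights):* Eigenvalue-dependent weights that absorb the negative spectrum were used by Centorrino *et al.* [10] to prove contraction of symmetric Hopfield networks; see also [7, Proposition 10]. Their condition involves the largest eigenvalue, which here would mean $K<1$. Theorem 2 applies that idea, with different weights, to the disagreement modes alone.

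## VI. Conclusion

For a common non-decreasing, $K$-Lipschitz signal on a connected undirected graph, the threshold $K\lambda_{N-1}<1$ follows from the slope bound on each edge and the two expressions (1) for the Laplacian form. The same inequality gives global exponential stability of the synchronization manifold, and one explicit signal shows that the threshold is sharp.

The argument uses both the symmetry of the graph and the fact that all agents share one signal. Directed networks and agent-dependent signals are natural next questions, as is the use of the weights $q_k$ in the cluster robustness analysis of [5].

## Appendix: Proof of Corollary 1

By (5) and (6), $x(t)-\bar x(t)\mathbf 1$ tends to zero exponentially. It therefore suffices to show that $\bar x(t)$ converges to a zero of $g(c):=s(c)-c$. Since $\mathbf 1^\top DP=\mathbf 1^\top D$,

$$
\dot{\bar x}=g(\bar x)+r(t),\qquad r:=\frac{\sum_id_i\,\big(s(x_i)-s(\bar x)\big)}{\sum_id_i},
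$$

and $|r|\le K\max_i|x_i-\bar x|$ decays exponentially.

Suppose that $a:=\liminf\bar x(t)$ is smaller than $b:=\limsup\bar x(t)$. Then $\bar x$ crosses each level $c\in(a,b)$ in both directions at arbitrarily late times. If $g(c)\ne0$, then at late times $\dot{\bar x}$ has the sign of $g(c)$ whenever $\bar x=c$, which permits crossings in one direction only. Hence $g=0$ on $(a,b)$.

Fix $a<a'<b'<b$. There are arbitrarily late intervals $[t_1,t_2]$ on which $\bar x$ travels from $a'$ to $b'$ without leaving $[a',b']$. For each of them,

$$
b'-a'=\int_{t_1}^{t_2}r(t)\,dt\le\int_{t_1}^\infty|r(t)|\,dt.
$$

The right-hand side tends to zero as $t_1\to\infty$, a contradiction. Thus $\bar x(t)$ has a limit $c$. Then $\dot{\bar x}(t)\to g(c)$, and boundedness of $\bar x$ forces $g(c)=0$. Consequently $x(t)\to c\mathbf 1$, which is an FSE. ∎
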